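# Joint Identification, Transmission, and Sensing against Adversarial Targets with Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with noiseless feedback and private randomness sends an identity and a uniform message over a finite channel, and estimates the channel states. The states are controlled by a target that knows the code and the identity but not the message, and that has no cost constraint. We give a single-letter criterion for communication to be possible. Under it, we determine the identification-transmission-sensing capacity-distortion region in two cases. In the first, the target hears nothing, which covers every finite arbitrarily varying channel. In the second, it hears the past outputs or a function of them, its actions are statistically identifiable, and the states are estimated in real time. The separation structure known for i.i.d. states fails in both cases. In the second, there is a ternary-input channel on which optimal sensing forces the transmission rate to zero while the identification rate keeps its maximum. For targets with arbitrary noisy observations, we determine the transmission capacity and the tradeoff between identification and sensing.

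## I. Introduction

An identification receiver tests one candidate instead of reconstructing what was sent. Ahlswede and Dueck showed that doubly exponentially many identities can then be served [1], and that with noiseless feedback the optimal rate is the largest output entropy [2]. Han and Verdú [3] added an ordinary message for the identified receiver. Venkatesan and Anantharam [4] solved that problem with feedback.

Feedback also lets the transmitter estimate the channel state [5]. Gholamian, Mross, Ferrara, Jorswieck, and Deppe [6] recently combined identification, transmission, and sensing (ITS) for i.i.d. states with a known law. Their region is the union of the rectangles $R_{\rm T}\le I(X;Y)$, $R_{\rm ID}\le H(Y)$ over the input laws that meet the distortion constraint. The tasks thus interact only through the input law, a property they call separation. Related work treats noisy feedback [7] and secrecy [8], again with random states.

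A sensed object need not follow a known law, and it may react to the signal that probes it. For transmission alone, this is the arbitrarily varying channel (AVC) of Blackwell, Breiman, and Thomasian [9], who assumed common randomness. AVCs with feedback were studied under maximal error in [10], [11], and through common randomness generation in [12]. Jammers that observe inputs causally are treated in [13], [14]. The framework of [15] includes jammers that see the feedback, under maximal error.

We determine how the three tasks trade off against such a target. Alphabets are finite, the target's actions are unconstrained, and the transmitter has private randomness. All results assume a positivity condition, which we show is necessary for any communication.

- Theorem 1 gives the ITS region for every target that hears nothing. The identification rate is the output entropy minus the information that the output carries about the target's action, given the codeword.
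- Theorem 2 gives an achievable region for every target. It is exact if the target hears a function of its action and the output, its actions are identifiable, and estimation is in real time.
- Theorem 3 allows arbitrary noisy observations. Listening does not affect the tradeoff between identification and sensing, and the transmission capacity has a single-letter formula.

Our code uses the part of the message not yet sent, together with past outputs, as a secret key. It controls four quantities at once by Blackwell's approachability argument [16], treating unobservable quantities as in [17]. Online adaptation of the input law for AVCs appears in [18], and the entropy accounting for an eavesdropping opponent follows repeated-game theory [19]. We also use backward decoding [20], list resolution by hashing [21], and polynomial identification tags [22].

Section II states the model and results. Section III contains the auxiliary lemmas, Section IV the main proofs, and Section V the remaining questions.

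## II. System Model and Main Results

The channel is a kernel $W(s,y,z|x,a)$ on finite alphabets. Here $x$ is the input, $a$ the target's action, $s$ the state to be sensed, $y$ the output, and $z$ what the target hears. Let $W_a(y|x)$ be the output marginal, and put

$$W_Q=\sum_aQ(a)W_a,\qquad \mathcal V=\{W_Q: Q\in\mathcal P(\mathcal A)\},\qquad \mathcal Q(V)=\{Q:W_Q=V\}.$$

The target is *deaf* if $Z$ is constant. Its actions are *identifiable* if $Q\mapsto W_Q$ is injective. The channel of [6] has a single action, and the classical AVC has a deaf target with $S=A$. Logarithms are binary.

### A. Feedback

The transmitter holds an identity $\alpha\in[N]$, a uniform message $m\in[M]$, and private randomness $\omega$. Its input $X_i$ is a function of $(\alpha,m,\omega,Y^{i-1})$.

A *strategy* $\pi$ of the target draws $A_i$ from a law depending only on its *view* $(A^{i-1},Z^{i-1})$. Write $\pi(a^i\|z^i)=\prod_{l\le i}\pi_l(a_l|a^{l-1},z^{l-1})$. Every event $E$ determined by $(m,\omega)$ and the first $i$ channel uses satisfies

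$$\Pr\nolimits_\pi\{E,\,A^i=a^i,\,Z^i=z^i\}=\pi(a^i\|z^i)\,\Pr\nolimits_{a^i}\{E,\,Z^i=z^i\},\tag{1}$$

where $\Pr_{a^i}$ refers to the fixed action sequence $a^i$. In particular, posterior probabilities given the view do not depend on $\pi$.

### B. Sensing

Let $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$ be a distortion function. A *block* estimate $\hat S_i$ is a function of $(\alpha,m,\omega,Y^n)$. A *real-time* estimate is a function of $(\alpha,m,\omega,Y^i)$. For an input law $P_X$ and $V\in\mathcal V$, define

$$d^\star(P_X,V)=\min_h\max_{Q\in\mathcal Q(V)}\mathbb E\,d(S,\hat S),\tag{2}$$

where $A\sim Q$ is independent of $X$ and $\hat S\sim h(\cdot|X,Y)$. This function is continuous in $P_X$.

### C. Identification, Transmission, and Sensing

**Definition 1.** An $(n,N,M,\lambda_1,\lambda_2,D)$ ITS code consists of an encoder, an estimator, and sets $\mathcal D_{\alpha,m}\subseteq\mathcal Y^n$ that are disjoint in $m$ for each $\alpha$. Put $\mathcal D_\alpha=\bigcup_m\mathcal D_{\alpha,m}$. For all $\alpha\ne\alpha'$ and all strategies, when $\alpha$ is sent we require

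$$\Pr\{Y^n\notin\mathcal D_{\alpha,m}\}\le\lambda_1,\qquad \Pr\{Y^n\in\mathcal D_{\alpha'}\}\le\lambda_2,\qquad \frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D.$$

All three quantities are averaged over $m$. Thus the target may know both identities, but it is not told the message.

**Definition 2.** A nonnegative pair $(R_{\rm ID},R_{\rm T})$ is achievable at distortion $D$ if there are codes with $\lambda_{1,n},\lambda_{2,n}\to0$, $\limsup D_n\le D$, and

$$\liminf \tfrac1n\log\log N_n\ge R_{\rm ID},\qquad \liminf\tfrac1n\log M_n\ge R_{\rm T}.$$

The set of achievable pairs is $\mathcal C(D)$.

Call an action *transparent* if, under it, $Y$ is a function of $Z$ that does not depend on the input. For an input law $p$, let $\mathcal K(p)$ be the convex hull of the laws $pW_a$ over the transparent actions. It is empty if there are none. The positivity condition **(P)** has two parts:

- **(P1)** No $V\in\mathcal V$ has all rows equal.
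- **(P2)** There are input laws $p_0,p_1$ with $\mathcal K(p_0)\cap\mathcal K(p_1)=\emptyset$.

By Lemma 3 below, neither identification nor transmission is possible without (P). For a deaf target, (P1) excludes transparent actions and so implies (P2).

**Theorem 1.** Suppose that the target is deaf and (P1) holds. For block estimation and for real-time estimation,

$$\mathcal C(D)=\bigcap_{V\in\mathcal V}\ \bigcup_{P_{UX}:\ d^\star(P_X,V)\le D}\left\{\begin{aligned}&0\le R_{\rm T}\le I(U;Y),\\&0\le R_{\rm ID}\le H(Y)-\max_{Q\in\mathcal Q(V)}I(A;Y|U)\end{aligned}\right\}.\tag{3}$$

Here $A\sim Q$ is independent of $(U,X)$, and $|\mathcal U|\le|\mathcal X|+|\mathcal A|+1$ suffices.

With a single action the subtracted term vanishes, $U=X$ is optimal, and (3) is the region of [6].

For a listening target, let $P$ be a law of $(T,U,X,\Phi)$, where $T,U$ are finite auxiliary variables and $\Phi$ is a random map $\mathcal Y\to\hat{\mathcal S}$. A *response* is a kernel $Q(a|t)$. Under the joint law $P(t,u,x,\phi)Q(a|t)W(s,y,z|x,a)$, define

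$$\begin{aligned}r_1&=I(TU;Y),& r_2&=H(YZ|TUA)-H(Z|TA),\\ r_3&=H(Y|TUA),& r_4&=-\mathbb E\,d(S,\Phi(Y)).\end{aligned}\tag{4}$$

Write $Q\sim Q'$ if $W_{Q(\cdot|t)}=W_{Q'(\cdot|t)}$ for every $t$. For $\theta\in\mathbb R_+^4$, let

$$v(\theta)=\sup_P\ \min_{Q_1\sim Q_2\sim Q_3\sim Q_4}\ \sum_{j=1}^4\theta_j\,r_j(P,Q_j).\tag{5}$$

By Lemma 4, we may take $|\mathcal T|\le|\mathcal Y|+2$ and $|\mathcal U|\le|\mathcal X|+|\mathcal Y|+4|\mathcal A|$. For identifiable actions the four responses coincide.

**Theorem 2.** Assume (P), and put $b=(R_{\rm T},\,-R_{\rm T},\,R_{\rm ID}-R_{\rm T},\,-D)$.

(a) A nonnegative pair is achievable with real-time estimation if

$$\theta\cdot b\le v(\theta)\qquad\text{for all }\theta\in\mathbb R_+^4.\tag{6}$$

(b) Suppose that $Z$ is a function of $(A,Y)$, the actions are identifiable, and estimation is in real time. Then $\mathcal C(D)$ consists exactly of these pairs.

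**Remark.** The variable $T$ represents the target's knowledge, and $U$ the message and past outputs. The quantity $r_2$ is the change in the target's uncertainty about the latter in one channel use. The message supplies $R_{\rm T}$ bits of uncertainty per use, which explains the entry $-R_{\rm T}$.

**Theorem 3.** Assume (P), and let $Z$ be arbitrary.

(a) For either kind of estimation, $(R_{\rm ID},0)\in\mathcal C(D)$ if and only if every $V\in\mathcal V$ admits a law $P_X$ with
$$d^\star(P_X,V)\le D\qquad\text{and}\qquad\min_{Q\in\mathcal Q(V)}H(Y|A)\ge R_{\rm ID}.$$

(b) Without a distortion constraint, the transmission capacity is
$$C=\inf_{0\le\gamma<1}\frac{v(1,\gamma,0,0)}{1-\gamma}.$$

(c) For identifiable actions and real-time estimation, a transmission rate $R_{\rm T}$ is achievable at distortion $D$ if and only if (6) holds for all $\theta$ with $\theta_3=0$.

**Example.** The transmitter uses one of three beams $X$, and the target occupies one beam $S=A$. The output is an erasure if $X=A$, which we call a hit, and equals $X$ otherwise. The estimator pays 0 for naming the correct beam, 4 for naming a wrong one, and 1 for abstaining. The least feasible distortion is $2/3$ in each of the following models.

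| Target | $\mathcal C(2/3)$ |
|---|---|
| i.i.d. uniform, by [6] | $R_{\rm T}\le\frac23\log3,\quad R_{\rm ID}\le\frac53\log3-\frac23$ |
| deaf | $R_{\rm T}\le\frac23\log3,\quad R_{\rm ID}+\frac12R_{\rm T}\le\log3$ |
| listening, $Z=Y$ | $R_{\rm T}=0,\quad R_{\rm ID}\le\log3$ |

To verify the last two rows, note that the actions are identifiable and that (P) holds, with $p_0$ a point mass and $p_1$ uniform. Given $A$, the variables $X$ and $Y$ determine each other.

For a deaf target, uniform $Q$ gives $I(U;Y)=\frac23I(U;X)$ and $H(Y|UA)=H(X|U)$. These yield both bounds in the second row, for every $D$. To attain them, take $X$ uniform and let $U$ be $X$ passed through an erasure channel. Convexity and symmetry give $I(X;Y)\ge\frac23\log3$ for every $Q$, and the hit probability is $1/3$.

For a listening target, constant $T,U$ and uniform $X$ achieve $(\log3,0)$. For an arbitrary $P$, use the response $Q(a|t)=\frac5{12}-\frac14P_{X|T}(a|t)$, and put $\Delta=\mathbb E\|P_{X|T}-\mathrm{unif}\|_2^2$.

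- The hit probability is $\frac13-\frac\Delta4$. After a miss, any named beam is wrong with conditional probability at least $2/7$, so abstaining is best. Hence $r_4\le-\frac23-\frac\Delta4$.
- Bounding divergence by $\chi^2$-divergence gives $I(T;Y)\le I(T;XA)\le3(1+\frac1{16})\Delta\log e\le5\Delta$.
- Every input is erased with probability at least $1/6$, so $I(U;Y|T)\le\frac56I(U;X|T)=-\frac56r_2$.

Thus $v(1,\frac56,0,20)\le-\frac{40}3$, and Theorem 2(b) gives

$$R_{\rm T}\le120\left(D-\tfrac23\right).\tag{7}$$

The transmission capacity is positive by Lemma 3, yet optimal sensing rules out every positive transmission rate. Identification loses nothing.

## III. Auxiliary Lemmas

We use Azuma's inequality and the following form of Fan's minimax theorem [23]. Let $G(P,Q)$ be continuous and convex in $Q$ on a compact convex set. Suppose that every convex combination of two functions $G(P,\cdot)$ and $G(P',\cdot)$ is dominated by some $G(P'',\cdot)$. Then $\sup_P\min_QG=\min_Q\sup_PG$.

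The first lemma is a standard Chernoff bound.

**Lemma 1.** If $\Xi$ is a sum of independent variables with values in $[0,\beta]$, then $\Pr\{\Xi>2\mathbb E\Xi+\beta\tau\}\le e^{-\tau}$.

*Proof.* Apply Markov's inequality to $\mathbb Ee^{\Xi/\beta}\le\exp((e-1)\mathbb E\Xi/\beta)$. ∎

The next lemma adapts the counting argument of [2]. It finds one identity whose output has large entropy under every strategy.

**Lemma 2.** Consider an ITS code and an integer $K\ge1$ with $(|\mathcal Y|^n+1)^K<N$. For some identity, every strategy gives $H(Y^n)\ge(1-\lambda_1-\lambda_2)\log K$.

*Proof.* Suppose that every identity $\alpha$ admits a strategy under which some set of at most $K$ output sequences has probability greater than $\lambda_1+\lambda_2$. Its intersection $\mathcal B_\alpha$ with $\mathcal D_\alpha$ then has probability greater than $\lambda_2$. There are fewer than $N$ sets of size at most $K$, so $\mathcal B_\alpha=\mathcal B_{\alpha'}\subseteq\mathcal D_{\alpha'}$ for some $\alpha\neq\alpha'$. This contradicts the second error constraint.

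Hence some identity admits no such strategy and set. For this identity, the sequences of probability greater than $1/K$ always have total probability at most $\lambda_1+\lambda_2$, and the bound follows. ∎

The third lemma provides a low-rate link that the target cannot disturb.

**Lemma 3.** If (P) fails, then $N\ge2$ implies $\lambda_1+\lambda_2\ge1$, and $M\ge2$ implies $\lambda_1\ge1/6$. If (P) holds, there is a constant $c_0$ such that $\kappa$ bits can be sent in at most $c_0\kappa$ channel uses, with error probability tending to zero as $\kappa\to\infty$, uniformly over bit strings and strategies.

*Proof.* Suppose that (P) fails. We claim that any two encoders produce the same output law under two suitable strategies. If (P1) fails, i.i.d. actions suffice.

If (P2) fails, the target uses only transparent actions and therefore knows $y^{i-1}$. Inductively, let $p,p'$ be the laws of $X_i$ given $y^{i-1}$ in the two experiments. Choose laws $Q,Q'$ on the transparent actions with $pW_Q=p'W_{Q'}$, and draw $A_i$ afresh from $Q$ or $Q'$. This proves the claim. Apply it to two identities, or to the two parts of a partition of $[M]$ in which each part has at least $M/3$ elements.

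Now assume (P). It suffices to send one bit in a fixed number of uses with error probability at most $1/20$ for each value and strategy. Indeed, we can then send the symbols of a binary code of positive rate and relative distance $1/4$ one after another. By Azuma's inequality, less than a fraction $1/8$ of them are wrong with probability tending to one.

Choose a finite set $\mathcal E$ of full-support input laws that affinely spans $\mathcal P(\mathcal X)$ and contains a pair $p_0,p_1$ as in (P2). This is possible because (P2) is stable under small perturbations. Let $\mathcal U=\mathcal E^2$. Given a control symbol $u=(u_0,u_1)$, the transmitter sends the bit $\beta$ by drawing $X\sim u_\beta$. Let $\mathcal J_\beta$ be the compact set of laws on $\mathcal U\times\mathcal Y$ with uniform first marginal that have one of two forms:

(i) $P(\cdot|u)=u_\beta V$ for all $u$, with a single $V\in\mathcal V$;

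(ii) $P(\cdot|u)\in\mathcal K(u_\beta)$ for all $u$.

The sets $\mathcal J_0$ and $\mathcal J_1$ are disjoint. Form (i) for both bits makes $P(\cdot|u)$ constant, contradicting (P1). Form (ii) for both contradicts (P2) at $u=(p_0,p_1)$. With form (ii) for $\beta$ and form (i) for the other bit, $P(\cdot|u)$ does not depend on $u_\beta$, so it lies in both $\mathcal K(p_0)$ and $\mathcal K(p_1)$.

Use three rounds, of lengths $\ell_1=\ell^3$, $\ell_2=\ell^2$ and $\ell_3=\ell$. The control word of round $j$ is a function of the outputs of the earlier rounds. Draw the values of this function independently from $\nu_j$, the uniform law on words whose type is within $\ell_j^{-1/4}$ of uniform. In each round, the receiver votes for the bit whose set $\mathcal J_\beta$ is nearer to the joint type of control word and outputs. It decides by majority.

Call a round *opaque* if more than a fraction $\delta$ of its actions are not transparent. For a small fixed $\delta>0$, Azuma's inequality for the counts of $(u,a,y)$ gives two facts, uniformly over strategies as $\ell\to\infty$.

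1. For each possible control word, the probability that the round is not opaque and votes wrongly vanishes, by form (ii).
2. If the word were drawn from $\nu_j$ independently of the view, the probability of a wrong vote would vanish, by form (i).

Full support gives $H(Y|Z,U=u,A=a)\ge2c>0$ for all $u$ and all nontransparent $a$. Given the earlier outputs and the view at the end of round $j$, the outputs of that round have posterior probability $\prod_iP(y_i|z_i,u_i,a_i)$. Outside an event of vanishing probability, this is at most $2^{-c\delta\ell_j}$ whenever the round is opaque. Moreover, observing round 2 multiplies the posterior of the first-round outputs by more than $\ell|\mathcal A\times\mathcal Z|^{\ell_2}$ with probability at most $1/\ell$.

Consequently, outside an event of vanishing probability, the following holds for $j=2,3$. If an earlier round was opaque, the true output history has posterior at most $|\mathcal U|^{-2\ell_j}$ at the start of round $j$.

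By (1), there are only $2^{O(\ell^3)}$ posterior laws. Lemma 1 with $\tau=\ell^4$ therefore lets us fix the control functions as follows. For every bit, view and word $\mathbf u$, the histories with posterior at most $|\mathcal U|^{-2\ell_j}$ that are mapped to $\mathbf u$ have total posterior at most $2\nu_j(\mathbf u)+\ell^4|\mathcal U|^{-2\ell_j}$.

Summing over $\mathbf u$ and using fact 2 shows that a wrong vote after an opaque round has vanishing probability. With fact 1, only the first opaque round can vote wrongly, outside an event of vanishing probability. The majority is then correct. ∎

The last lemma replaces (4) by scores that the transmitter can observe. For $j=2,3,4$, let $r_j(t,a)$ be the expression in (4) conditioned on $T=t$, $A=a$, so that $r_j=\sum_{t,a}P(t)Q(a|t)r_j(t,a)$.

A *mode* $\mu$ consists of a law $P$, a function $\xi_1=\log g(t,u,y)$ with $g>0$, and functions $\xi_j(t,x,y)$ for $j=2,3,4$, such that

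$$\sum_{t,u}P(t,u)g(t,u,y)=1\ \text{ for all }y,\qquad \mathbb E[\xi_j|t,a]\le r_j(t,a)\ \text{ for all }t,a\text{ and }j\ge2.\tag{8}$$

Define $\Gamma_\mu(\theta)=\sum_tP(t)\min_a\mathbb E[\theta\cdot\xi|t,a]$.

**Lemma 4.** We have $v(\theta)=\sup_\mu\Gamma_\mu(\theta)$, and the cardinality bounds stated after (5) hold.

*Proof.* For any mode, $\mathbb E\log g\le I(TU;Y)$ by nonnegativity of divergence. Equivalent responses give the same law of $(T,U,X,Y)$. Hence, for $Q_1\sim\dots\sim Q_4$,

$$\sum_j\theta_jr_j(P,Q_j)\ge\mathbb E_{Q_1}[\theta\cdot\xi]\ge\Gamma_\mu(\theta).\tag{9}$$

Conversely, fix a nearly optimal $P$ in (5). By uniform continuity, we may assume $P(t,x)>0$ for all $t,x$. Consider the functions $g\ge\delta$ on the support of $P_{TU}$ that are normalized as in (8). For each response, the choice $g=\delta+(1-\delta)P(t,u|y)/P(t,u)$, with $g=1$ at outputs of probability zero, gives $\mathbb E\log g\ge r_1+\log(1-\delta)$. By the minimax theorem, a single $g$ makes

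$$\min_{Q_1\sim\dots\sim Q_4}\Big[\theta_1\mathbb E_{Q_1}\log g+\sum_{j\ge2}\theta_jr_j(P,Q_j)\Big]\tag{10}$$

as close to $v(\theta)$ as we wish.

If $\theta_j=0$ for some $j\ge2$, omit $Q_j$ and set $\xi_j=\min_ar_j(t,a)$. Problem (10) is a linear program. Its equivalence constraints say that $Q_j$ and $Q_1$ induce the same law of $(T,X,Y)$. By duality, there are multipliers $c_j(t,x,y)$ such that adding $\sum_{j\ge2}\theta_j(\mathbb E_{Q_1}c_j-\mathbb E_{Q_j}c_j)$ and dropping these constraints leaves the value unchanged. Set

$$\xi_j(t,x,y)=c_j(t,x,y)+\min_a\big(r_j(t,a)-\mathbb E[c_j|t,a]\big).$$

Then (8) holds. Minimizing separately over the responses shows that (10) equals $\Gamma_\mu(\theta)$.

For the cardinalities, apply Carathéodory's theorem to $P(u|t)$ for each $t$. Preserve $P(x|t)$, the sums $\sum_uP(u|t)g(t,u,y)$, and, for every $a$, the four quantities $\mathbb E[\log g|t,a]$, $H(YZ|U,t,a)$, $r_3(t,a)$ and $r_4(t,a)$. Then apply it to $P(t)$, preserving the normalization of $g$ and the value $\Gamma_\mu(\theta)$. The result is a mode on alphabets of the stated sizes, and (9) applies to it. ∎

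## IV. Proof of Theorems 1–3

### A. Code Construction

Let $b$ satisfy (6), and fix $\varepsilon\in(0,1)$. Each $\Gamma_\mu$ is continuous. By Lemma 4 and compactness, there is a finite set $\mathcal M$ of modes such that every probability vector $\theta$ has a mode with

$$\Gamma_\mu(\theta)>\theta\cdot b-\varepsilon.\tag{11}$$

Let $c_1$ bound $\|b-3\varepsilon\mathbf 1-\xi\|_2$ over these modes, and let $\mathcal U$ be a common alphabet for their variables $U$. Fix positive integers

$$F\ge\max\{c_1^2/\varepsilon^2,\ \varepsilon^{-1}\log|\mathcal U|\},\qquad B=\lceil1/\varepsilon\rceil.$$

A *frame* has $\ell$ channel uses. A *block* has $F$ frames and length $L=F\ell$. Phase I has $B$ blocks and length $n=BL$. Only $\ell$ tends to infinity.

Put $\kappa_0=\lceil LR_{\rm T}\rceil$ and $\kappa_1=\lceil8\varepsilon L\rceil$. Each block carries a message *segment* of $\kappa_0$ bits and uses a *key* of $\kappa_0+\kappa_1$ bits.

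*Codebook.* For every segment, frame index and mode, independently draw a word $t^\ell$ from $P_T^\ell$, conditioned on

$$\frac1\ell\sum_i\min_a\mathbb E[\theta\cdot\xi|t_i,a]\ge\Gamma_\mu(\theta)-\varepsilon\quad\text{for all probability vectors }\theta.\tag{12}$$

This holds whenever the type of $t^\ell$ is close to $P_T$, so it has probability at least $1/2$ for large $\ell$. For each such word, each key, and each output history of the earlier frames of the block, independently draw $u^\ell$ from $\prod_iP(u_i|t_i)$.

*Phase I (transmission and sensing).* The message is a sequence $m=(m_1,\dots,m_B)$ of segments. The transmitter privately draws a further uniform segment $m_{B+1}$ and uniform $\kappa_1$-bit strings $e_1,\dots,e_B$. Block $q$ carries $m_q$ and uses the key $(m_{q+1},e_q)$.

Within a block, let $\bar\xi_f$ be the empirical average of $\xi$ in frame $f$, and put

$$\Delta_f=\sum_{f'\le f}(b-3\varepsilon\mathbf 1-\bar\xi_{f'}).$$

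Frame $f+1$ uses the first mode that satisfies (11) for $\theta$ proportional to the positive part $\Delta_f^+$. If $\Delta_f^+=0$, it uses a fixed mode. The transmitter looks up $(t^\ell,u^\ell)$ and draws each $(X_i,\Phi_i)$ afresh from $P(\cdot|t_i,u_i)$. It sends $X_i$ and estimates $\hat S_i=\Phi_i(Y_i)$.

*Phase II (side information and identification tag).* Embed $\mathcal Y^n$ in a field with $2^{\lceil n\log|\mathcal Y|\rceil}$ elements. The identities are the polynomials $\psi_\alpha$ over this field of degree less than $K=\lceil2^{n(R_{\rm ID}-15\varepsilon)}\rceil$.

After Phase I, the transmitter draws $\rho$ uniformly from a field with $2^{\lceil8\varepsilon n\rceil}$ elements. The fingerprint of a bit string $w$ is $\sum_iw_i\rho^i$. Two distinct strings of the same length $O(n)$ have equal fingerprints with probability $O(n)2^{-8\varepsilon n}$.

Using Lemma 3, the transmitter sends $m_{B+1}$, the strings $e_q$, all modes used, $\rho$, and the fingerprints of $m$ and $\psi_\alpha(Y^n)$. For large $\ell$, this takes at most $c_0(R_{\rm T}+33)\varepsilon n$ channel uses. Its estimates in this phase are arbitrary.

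*Decoding.* Given a key, the modes and the outputs of a block, each candidate segment determines a sequence $(t_i,u_i)_{i\le L}$. The *block list* contains the candidates with

$$\sum_{i\le L}\log g(t_i,u_i,y_i)\ge L(R_{\rm T}-6\varepsilon).\tag{13}$$

Here and below, single-letter quantities at time $i$ refer to the mode in use at that time.

Let $\mathcal L$ be the set of messages for which every $m_q$ lies in the list of block $q$ with key $(m_{q+1},e_q)$. The receiver for $\alpha'$ checks that $\psi_{\alpha'}(Y^n)$ has the received tag fingerprint and that exactly one member of $\mathcal L$ has the received message fingerprint. If both checks succeed, it accepts and outputs that member.

### B. Achievability

*Accumulated scores.* For each mode, define

$$\eta_1=\xi_1,\qquad\eta_2=\log\frac{P(z|t,a)}{P(y,z|t,u,a)},\qquad\eta_3=-\log P(y|t,u,a),\qquad\eta_4=-d(s,\phi(y)).$$

These functions are bounded on their support, and $\mathbb E[\eta_j|t,a]=r_j(t,a)$ for $j\ge2$. Call a frame *regular* if the empirical average of each $\xi_j$ and each $\eta_j$ is within $\varepsilon$ of the average of its single-letter conditional means given $(t_i,A_i)$.

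In a regular frame, (11) and (12) give $\theta\cdot\bar\xi\ge\theta\cdot b-3\varepsilon$ for the vector $\theta$ that selected the mode. Therefore

$$\|\Delta_{f+1}^+\|_2^2\le\|\Delta_f^++b-3\varepsilon\mathbf 1-\bar\xi_{f+1}\|_2^2\le\|\Delta_f^+\|_2^2+c_1^2.$$

Also, (8) gives $\bar\eta\ge\bar\xi-2\varepsilon\mathbf 1$ coordinatewise. Let $G_f$ be the event that the first $f$ frames of the block are regular. On $G_f$ we have $\|\Delta_f^+\|_2\le c_1\sqrt F\le\varepsilon F$, and hence

$$\sum_{i\le f\ell}\eta(i)\ge f\ell\,b-6\varepsilon L\mathbf 1,\tag{14}$$

where $\eta(i)$ is the value at time $i$.

*Regularity.* Suppose first that the word $u^\ell$ of a frame were drawn afresh from $\prod_iP(u_i|t_i)$. Then $A_i$ would be chosen independently of $u_i$. By Azuma's inequality, the frame would be irregular with probability at most some $\delta_\ell\to0$, uniformly over modes, words $t^\ell$ and strategies. We compare the actual code with this experiment.

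Fix the segment and let the key be uniform. Fix $f<F$, a mode sequence $\boldsymbol\mu$ for frames $1,\dots,f+1$, and a view $(\mathbf a,\mathbf z)$ of the first $f$ frames. For a key $k$ and an output history $\mathbf y$, define

$$w(k,\mathbf y)=\Pr\nolimits_{\mathbf a}\{\text{key }k,\ \text{outputs }\mathbf y,\ \text{observations }\mathbf z,\ \text{modes }\boldsymbol\mu,\ G_f\}.$$

Put $p=\prod_{i\le f\ell}P(z_i|t_i,a_i)$, which does not depend on $(k,\mathbf y)$. If $w(k,\mathbf y)>0$, the second coordinate of (14) holds for these sequences. Summing over the inputs, estimation maps and states gives

$$w(k,\mathbf y)\le2^{-\kappa_0-\kappa_1}\prod_iP(y_i,z_i|t_i,u_i,a_i)=2^{-\kappa_0-\kappa_1-\sum_i\eta_2(i)}\,p\le2^{-2\varepsilon L}p.$$

Condition on all $t$-words and on the $u$-words of frames $1,\dots,f$. This fixes the weights, while the words $\mathbf u(k,\mathbf y)$ of frame $f+1$ remain independent. Let $\mathbf t$ be the $t$-word of that frame. For each $\mathbf u$, Lemma 1 gives, except with probability $e^{-L^2}$ over the codebook,

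$$\sum_{(k,\mathbf y):\ \mathbf u(k,\mathbf y)=\mathbf u}w(k,\mathbf y)\le2P(\mathbf u|\mathbf t)\sum_{k,\mathbf y}w(k,\mathbf y)+L^22^{-2\varepsilon L}p.\tag{15}$$

There are $2^{O(L)}$ choices of segment and $(f,\boldsymbol\mu,\mathbf a,\mathbf z,\mathbf u)$. So (15) holds for all of them with probability tending to one.

Now take any strategy $\pi$. For the fixed segment, the conditional probability that frame $f+1$ is irregular depends on the past only through the view, the mode and $\mathbf u$. Multiply (15) by this probability and by $\pi(\mathbf a\|\mathbf z)$, and sum. For each $\boldsymbol\mu$ we have $\sum_{\mathbf a,\mathbf z}\pi(\mathbf a\|\mathbf z)p=1$, and there are at most $2^{\varepsilon L}$ words $\mathbf u$. By (1),

$$\Pr\nolimits_\pi(G_f\setminus G_{f+1})\le2\delta_\ell+|\mathcal M|^FL^22^{-\varepsilon L}\to0.$$

The key of block $q$ is uniform and independent of $m_q$ and of the earlier blocks, which involve only $m_1,\dots,m_q$ and $e_1,\dots,e_{q-1}$. The bound therefore applies to each block conditionally on the past. Thus the event $G$ that every frame of Phase I is regular has probability tending to one, uniformly over strategies.

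*List size.* Fix a key, modes and outputs for one block. For each candidate segment, (8) gives $\mathbb E\prod_ig(t_i,u_i,y_i)\le2^F$ over the codebook. The factor $2^F$ accounts for the conditioning in (12). By Markov's inequality, the expected size of the block list is at most $2^{F+1+6\varepsilon L}$.

Different candidates have independent words. Lemma 1 with $\tau=L^2$ and a union bound show that, with probability tending to one, all block lists have size at most $2^{7\varepsilon L}$. Fix a codebook with this property and (15). Choosing $m_B,m_{B-1},\dots,m_1$ in turn gives $|\mathcal L|\le2^{7\varepsilon n}$.

*Error probability of the first kind.* On $G$, the first coordinate of (14) places the true message in $\mathcal L$. The list and the message are independent of $\rho$. With $\epsilon_{\rm II}\to0$ the error probability of Phase II,

$$\lambda_1\le\sup_\pi\Pr\nolimits_\pi(G^c)+\epsilon_{\rm II}+O(n)2^{-\varepsilon n}\to0.$$

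*Error probability of the second kind.* Fix the message, $m_{B+1}$, the strings $e_q$, all modes, and an output sequence $y^n$. These determine every $(t_i,u_i)$. On $G$, the third coordinate of (14) gives

$$\prod_iP(y_i|t_i,u_i,a_i)\le2^{-n(R_{\rm ID}-R_{\rm T}-6\varepsilon)}.$$

The remaining factors $\pi(a^n\|z^n)\prod_iP(z_i|y_i,t_i,u_i,a_i)$ sum to at most one over $(a^n,z^n)$. So the same bound holds for the probability of $G$, these modes and $y^n$, given the message and keys.

Each message has probability at most $2^{-nR_{\rm T}}$, and on $G$ it belongs to $\mathcal L$. Sum over modes and listed messages, and average over $m_{B+1}$ and the strings $e_q$. For large $\ell$,

$$\Pr\nolimits_\pi\{Y^n=y^n,G\}\le|\mathcal M|^{BF}2^{-n(R_{\rm ID}-13\varepsilon)}\le2^{-n(R_{\rm ID}-14\varepsilon)}.$$

Two distinct identity polynomials agree at no more than $K-1\le2^{n(R_{\rm ID}-15\varepsilon)}$ points. Therefore

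$$\lambda_2\le\sup_\pi\Pr\nolimits_\pi(G^c)+\epsilon_{\rm II}+2^{-\varepsilon n}+O(n)2^{-8\varepsilon n}\to0.$$

*Sensing distortion and rates.* On $G$, the fourth coordinate of (14) bounds the average distortion of Phase I by $D+6\varepsilon$. Phase II has relative length $O(\varepsilon)$, because $c_0$ depends only on the channel. Also, $\log M\ge nR_{\rm T}$ and $\log\log N\ge\log K\ge n(R_{\rm ID}-15\varepsilon)$. Other blocklengths are reached by padding with a vanishing fraction of symbols. Letting $\varepsilon$ decrease slowly with the blocklength proves Theorem 2(a).

*Direct part of Theorem 1.* Take a pair in the right side of (3), and let $T$ be constant. Given equivalent responses with common channel $V$, choose $P_{UX}$ as in (3) and $h$ as in (2). Draw $\Phi(y)$ from $h(\cdot|X,y)$.

Let $U'$ equal $U$ with probability $\gamma$ and an erasure otherwise, where $\gamma I(U;Y)=R_{\rm T}$. Since $I(U;Y|A)\ge I(U;Y)$, every $Q\in\mathcal Q(V)$ satisfies

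$$R_{\rm T}+H(Y|U'A)\ge I(U;Y)+H(Y|UA)=H(Y)-I(A;Y|U)\ge R_{\rm ID}.$$

Moreover, $I(U';Y)=R_{\rm T}$, and $r_2=r_3\ge0$ for a deaf target. Thus the law of $(U',X,\Phi)$ has $r_j\ge b_j$ for all $j$.

The objective in (5) is convex in the responses. Mixing two laws $P$ and including the mixing index in $U$ gives at least the corresponding mixture of objectives. The minimax theorem yields (6), and Theorem 2(a) applies.

*Direct part of Theorem 3.* For (a), take $T,U$ constant, so that $r_1=0$ and $r_2=H(Y|ZA)\ge0$. The function $\theta_3r_3+\theta_4r_4$ is concave in $P_{X\Phi}$ and affine in the responses. The minimax theorem gives (6) with $R_{\rm T}=0$.

For (c), take $R_{\rm ID}=R_{\rm T}$. Since $r_3\ge0=b_3$, the inequalities with $\theta_3=0$ imply the others. For (b), also take $D=d_{\max}$, which removes $\theta_4$ in the same way. The remaining inequalities with $\theta_2\ge\theta_1$ hold because $v(\theta_1,\theta_2,0,0)\ge0$. The others say that $R_{\rm T}\le C$.

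### C. Converse Proof

Take codes achieving $(R_{\rm ID},R_{\rm T})$. Along a subsequence, we may assume $\frac1n\log M_n\to R_{\rm T}$. Indeed, if the limit is larger, discard a vanishing fraction of the messages and group the rest into $\lceil2^{nR_{\rm T}}\rceil$ equal classes. Treat the class as the message and choose its member privately. Errors and distortion grow by a factor of at most $1+o(1)$.

By Lemma 2, there is an identity for which every strategy gives

$$H(Y^n)\ge nR_{\rm ID}-o(n).\tag{16}$$

If $R_{\rm ID}=0$, any identity will do. Fix this identity, and write $\mathsf M$ for the random message. Fano's inequality gives

$$nR_{\rm T}-o(n)\le I(\mathsf M;Y^n)\le\sum_iI(\mathsf M,Y^{i-1};Y_i).\tag{17}$$

Both error terms are uniform over strategies.

*Theorems 1 and 3(a).* Fix $V$, and let the actions be i.i.d. with a law $Q\in\mathcal Q(V)$. The law of $(\mathsf M,\omega,X^n,Y^n,\hat S^n)$ depends only on $V$. Let $J$ be an independent uniform time index, and put

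$$U=(J,\mathsf M,Y^{J-1}),\qquad (X,Y,A)=(X_J,Y_J,A_J).$$

By (17), $I(U;Y)\ge R_{\rm T}-o(1)$. Applying (16) to each fixed action sequence gives

$$nR_{\rm ID}-o(n)\le H(Y^n|A^n)\le\log M_n+nH(Y|UA).$$

Hence $R_{\rm ID}\le I(U;Y)+H(Y|UA)+o(1)$ for every $Q\in\mathcal Q(V)$.

Given $(X_J,Y_J)$, the state $S_J$ is independent of $\hat S_J$, even for block estimation. Using the conditional law of $\hat S_J$ as $h$ in (2) gives $d^\star(P_X,V)\le D+o(1)$.

Carathéodory's theorem reduces $\mathcal U$ to the stated size while preserving $P_X$, $H(Y|U)$ and every $H(Y|U,A=a)$. Compactness then gives (3). This argument applies to any $Z$, since a target may ignore what it hears. As $I(U;Y)+H(Y|UA)\le H(Y|A)$, it also proves Theorem 3(a).

*Theorems 2(b), 3(b), and 3(c).* Fix $\theta$, and set

$$T_i=(A^{i-1},Z^{i-1}),\qquad U_i=(\mathsf M,Y^{i-1}).$$

Let $\Phi_i$ be the map from $Y_i$ to the real-time estimate $\hat S_i$, which is determined before time $i$. For Theorem 3(b), take $\Phi_i$ constant.

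We construct a strategy inductively. Its first $i-1$ steps determine the law $P_i$ of $(T_i,U_i,X_i,\Phi_i)$. Choose responses $Q_{1,i}\sim\dots\sim Q_{4,i}$ attaining the minimum in (5) for $P_i$, and let the target play $Q_{2,i}$. Write $r_j^{(i)}=r_j(P_i,Q_{2,i})$.

The value $r_1$ is the same for equivalent responses. So if the actions are identifiable, or if $\theta_3=\theta_4=0$, then

$$\sum_j\theta_jr_j^{(i)}\le v(\theta)\qquad\text{for every }i.\tag{18}$$

By (17), $\sum_ir_1^{(i)}\ge nR_{\rm T}-o(n)$. When there is a distortion constraint, $\sum_ir_4^{(i)}\ge-nD-o(n)$. Since $A_i$ is independent of $U_i$ given $T_i$, the chain rule gives

$$H(U_{i+1}|T_{i+1})=H(U_iY_i|T_iA_iZ_i)=H(U_i|T_i)+r_2^{(i)}.$$

This entropy starts at $\log M_n$ and stays nonnegative. Thus $\sum_ir_2^{(i)}\ge-nR_{\rm T}-o(n)$. Summing (18) with $\theta_3=0$ proves Theorem 3(b) and (c). These bounds use only one identity, so they also hold for ordinary transmission codes.

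Finally, suppose that $Z$ is a function of $(A,Y)$. Realize the strategy as $A_i=\sigma_i(T_i)$, with independent random maps $\sigma_i$ drawn in advance. Each value of $\sigma^n$ is itself a strategy, so (16) applies conditionally on it. Moreover, $(T_i,A_i)$ is a function of $(\sigma^n,Y^{i-1})$. Therefore

$$nR_{\rm ID}-o(n)\le H(Y^n|\sigma^n)\le\log M_n+\sum_iH(Y_i|U_i,\sigma^n)\le\log M_n+\sum_ir_3^{(i)}.$$

Now $\sum_ir_j^{(i)}\ge nb_j-o(n)$ for all four $j$. Summing (18) gives (6) and proves Theorem 2(b). ∎

## V. Conclusion and Future Work

An adversarial target couples identification, transmission, and sensing in two ways that do not arise for i.i.d. states. Even a deaf target can force a tradeoff between the two rates when the same input law is best for both. A listening target also learns the message, which makes the inputs predictable and can turn transmission into a cost for sensing. Under (P), identification with sensing is unaffected by listening.

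For listening targets, we have not proved that the full region (6) is optimal when the observations are noisy, the actions are not identifiable, or block estimation is allowed. Cost constraints on the target also remain to be treated.
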